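# Optimal Rates of Stochastic Gradient Descent with One Permutation and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a single permutation, chosen once and reused in every epoch, can do on nonconvex finite sums. Suppose the gradient deviations have $s$ bounded derivatives on a bounded region of $\mathbb R^d$. Then SGD with the best permutation needs $\tilde\Theta(N^\alpha\epsilon^{-3})$ steps to reach a small gradient norm $\epsilon$, where $\alpha=\max\{0,\frac12-\frac sd\}$. One permutation therefore matches orders that adapt between epochs exactly when $s\ge d/2$. In Federated Learning (FL), one permutation can also cancel the client drift. With Lipschitz Hessians, low-rank heterogeneity and enough clients, unmodified federated averaging needs $\tilde\Theta(\epsilon^{-5/2})$ rounds. This is optimal among all client orders, and full participation needs $\Omega(\epsilon^{-3})$ rounds.

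## 1 Introduction

Consider minimizing a smooth, possibly nonconvex, finite sum
$$f(x)=\frac1N\sum_{n=0}^{N-1}f_n(x),\qquad x\in\mathbb R^d .$$
Permutation-based SGD takes steps $x\leftarrow x-\gamma\nabla f_n(x)$ and visits each index once per epoch. The goal is an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$.

Li, Lyu and Liu (2025) classify these methods by how the permutations of different epochs are related. Two families attain their best rate:

- GraB (Lu, Guo and De Sa, 2022) builds each permutation from the previous epoch.
- Nice Permutation (NP) reuses one well-chosen permutation. Its guarantee requires all epoch iterates to stay within $\tilde O(1/N)$ of the initial point.

It is therefore unclear whether dependence between epochs is needed. In their FL bounds, every client order also pays the same client-drift term, which costs $\epsilon^{-3}$ rounds. They attribute this term to the local updates and not to the client order.

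We address both points (Table 1).

*Table 1: Cost of an $\epsilon$-stationary point, without logarithms or problem constants. Lower bounds are for small $\epsilon$. The new bounds use the assumptions of the cited theorems.*

| Method | Upper bound | Lower bound |
|---|---|---|
| **SGD (steps)** | | |
| Random Reshuffling (Li et al., 2025) | $N\epsilon^{-2}+\sqrt N\epsilon^{-3}$ | |
| GraB (Li et al., 2025) | $N\epsilon^{-2}+\epsilon^{-3}$ | $\epsilon^{-3}$, all orders (Thm. 2) |
| Best single permutation | $\min\{N^\alpha\epsilon^{-3},\epsilon^{-2-1/(1-\alpha)}\}$ (Thm. 1) | $N^\alpha\epsilon^{-3}$ (Thm. 2) |
| **FL with $S$ clients per round (rounds)** | | |
| FL-GraB (Li et al., 2025) | $\frac NS\epsilon^{-2}+\epsilon^{-3}$ | |
| Full participation | | $\epsilon^{-3}$ (Thm. 5) |
| Best single permutation | $\epsilon^{-5/2}+\frac{S^2}N\epsilon^{-3}$ (Thm. 4) | $\epsilon^{-5/2}$, all orders (Thm. 5) |

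Our contributions are the following.

- **Example ordering in SGD.** We find the exact exponent of $N$ for the best single permutation. The upper bound has no $N\epsilon^{-2}$ term and allows the iterates to travel a constant distance. The lower bound covers permutations chosen with full knowledge of the problem.
- **Client ordering in FL.** We construct one client permutation that cancels the leading client drift. It needs no control variates, momentum or server step size. Its cohorts are deliberately unrepresentative: with $K$ local steps, only a $1/K$ fraction of the variance among clients lies within cohorts.

## 2 Convergence Analysis

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm. For vectors and matrices, $|\cdot|$ is the largest absolute entry. Constants $c,C$ may change from line to line, and $\lesssim$ hides such constants. A *window* is a set of consecutive steps or rounds. A run *needs* $R$ iterations if no convex combination of its first $R$ iterates is $\epsilon$-stationary.

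### 2.1 Setup

Let $g_n=\nabla f_n-\nabla f$.

**Assumption 1.** Each $\nabla f_n$ is $1$-Lipschitz, $\|g_n(x)\|\le1$ for all $x$, and $f(x_0)-\inf f\le F_0$.

This fixes the units. For smoothness $L$ and deviation $\varsigma$, replace $(\epsilon,F_0,\gamma)$ by $(\epsilon/\varsigma,\,LF_0/\varsigma^2,\,\gamma L)$.

**Assumption 2.** Let $s\ge1$ be an integer. There is a cube $\mathcal X$ of side $\theta$ on which the derivatives of each $g_n$ up to order $s$ are bounded by $B$. At points of $\{f\le f(x_0)\}$ outside $\mathcal X$, if there are any, all $g_n$ vanish.

With $s=1$, this holds whenever the sublevel set is bounded. The last clause also admits a long slope shared by all examples, which is what makes small step sizes slow. In Sections 2 and 3, constants may depend on $d,s,\theta,B$.

### 2.2 Order Error

**Definition 1.** For a permutation repeated periodically, $\bar\phi(\tau)$ is the supremum of $\|\sum_{n\in W}g_n(x)\|$ over all windows $W$ of at most $\tau$ steps and all $x$ with $f(x)\le f(x_0)$.

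Controlling this error uniformly in $x$ removes the need to restrict the movement of the iterates.

### 2.3 Main Theorem

Let $\alpha=\max\{0,\frac12-\frac sd\}$.

**Theorem 1.** Under Assumptions 1 and 2, there is a permutation such that
$$\bar\phi(\tau)\le C\log^{5/2}(2N)\min\{\tau,N\}^\alpha\quad\text{for all }\tau .$$
For every $\epsilon\le1$, SGD with this permutation and a suitable constant step size visits an $\epsilon$-stationary point within
$$\tilde O\Big(\frac{F_0}{\epsilon^2}\min\Big\{\frac{N^\alpha}{\epsilon},\ \epsilon^{-1/(1-\alpha)}\Big\}\Big)\ \text{steps}.$$

**Theorem 2.** Let $d\ge2$, let $N$ be even and larger than an absolute constant, and let $\epsilon\le\epsilon_0(N,d,s,F_0)$. There are problems satisfying Assumptions 1 and 2 with $\theta=B=1$ such that, for every constant step size $\gamma\le1$:

(i) on one of them, every fixed permutation needs $\Omega(F_0N^\alpha\epsilon^{-3})$ steps;

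(ii) on another, every sequence of indices needs $\Omega(F_0\epsilon^{-3})$ steps.

## 3 Case Studies

**Example 1 (Lipschitz gradients only).** Suppose the sublevel set is bounded and $d\ge2$. With $s=1$, one permutation costs
$$\tilde O\big(F_0\min\{N^{1/2-1/d}\epsilon^{-3},\ \epsilon^{-4+4/(d+2)}\}\big).$$
In every fixed dimension, these exponents improve on both the $\sqrt N\epsilon^{-3}$ of Random Reshuffling and the $\epsilon^{-4}$ of sampling with replacement.

**Example 2 (Smooth losses).** If $s\ge d/2$, one permutation costs $\tilde O(F_0\epsilon^{-3})$ for every $N$. This is GraB's bound without its $N\epsilon^{-2}$ term. By Theorem 2(ii), no order does better in the worst case.

**Example 3 (Dependence is needed).** If $s<d/2$ and $\epsilon$ is small, GraB beats every fixed permutation on the problem of Theorem 2(i) by a factor $N^\alpha$, up to logarithms. For $s=1$, this happens from $d=3$ onward.

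The permutation of Theorem 1 is computed offline from Taylor coefficients of the $g_n$ on a grid. That cost is not counted, and the constants can grow exponentially in $d$. The FL results below do not depend on $d$.

## 4 Federated Learning

*Setup.* The $f_n$ are now clients. A permutation is cut into $P=N/S$ consecutive *cohorts* of size $S$. In round $i$, each client of the current cohort starts at $x_i$ and takes $K$ gradient steps of size $\gamma$. The server sets $x_{i+1}$ to the mean of the results. This is Algorithm 2 of Li et al. (2025) with global step size $1$. Put
$$h=K\gamma,\qquad \lambda=1-\frac1K,\qquad H_n=\nabla^2f_n-\nabla^2f .$$
A bar with subscript $i$ denotes the mean over the cohort of round $i$. The next two assumptions replace Assumption 2.

**Assumption 3.** Each $\nabla^2f_n$ is $1$-Lipschitz.

For $\rho$-Lipschitz Hessians, this amounts to enlarging $L$ to $\max\{L,\sqrt{\rho\varsigma}\}$.

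**Assumption 4.** There are clients $n_1,\dots,n_m$ and *features* $z_n\in[-1,1]^m$ such that $g_n=\sum_jz_{nj}g_{n_j}$, $\sum_nz_n=0$ and $\Sigma:=\frac1N\sum_nz_nz_n^\top\succeq\sigma^2I$.

The main example is label shift, where $f_n=\sum_cp_{nc}\mathcal L_c$ mixes $m+1$ per-label losses $\mathcal L_c$. Choose a basis of maximal volume among the centered proportion vectors. By Cramer's rule, the coordinates in this basis lie in $[-1,1]$. The features then depend only on the label proportions.

**Definition 2.** The order errors of a window $W$ of rounds, at a point $x$, are
$$\varphi_W=\sum_{i\in W}\bar g_i,\qquad \chi_W=\sum_{i\in W}\bar H_i,\qquad \psi_W=\sum_{j<i\text{ in }W}\bar H_i\bar g_j+\frac\lambda2\sum_{i\in W}\overline{(Hg)}_i .$$

Both parts of $\psi_W$ come from the Taylor expansion in Li et al. (2025): the first from the client order, the second from the client drift. We bound their sum, so they can cancel.

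*Output rule.* Interpolate the iterates linearly, with $x(ih)=x_i$. Keep an anchor, initially $x_0$. Whenever the path reaches distance $r$ from the anchor, move the anchor there. Once the anchor has not moved for time $T$, return the average of the path over that time. This rule does not affect training.

*Main theorems.*

**Theorem 3.** Let Assumptions 1 and 3 hold, and let $\epsilon\le\min\{1,F_0\}$. Suppose $\Phi\ge1$ and $\kappa\ge0$ satisfy, for all $x$ and $W$,
$$\|\varphi_W\|\le\Phi,\qquad\|\chi_W\|\le\Phi,\qquad\|\psi_W\|\le\Phi^2+\kappa|W| .$$
For suitable $h,r,T$, the rule returns an $\epsilon$-stationary point within
$$O\big(F_0\log^{3/2}(e/\epsilon)\,(\Phi\epsilon^{-5/2}+\kappa\epsilon^{-3})\big)\ \text{rounds}.$$

**Theorem 4.** Let Assumptions 1, 3 and 4 hold, and let $\epsilon\le\min\{1,F_0\}$. There is one permutation, depending only on the features, $K$ and $S$, with which the rule returns an $\epsilon$-stationary point within
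$$\operatorname{poly}\big(m,\log N,\log\tfrac e\epsilon\big)\,F_0\big(\epsilon^{-5/2}+\kappa_0\epsilon^{-3}\big)\ \text{rounds}.$$
Here

(i) $\kappa_0=S^2/N$, if $K,S\ge2$ and $N\ge(mKS/\sigma)^{Cm}$;

(ii) $\kappa_0=1/K+1/N$, if $S=1$.

In case (i), the cost is $\tilde O(F_0\epsilon^{-5/2})$ as soon as $N\ge S^2/\sqrt\epsilon$.

**Theorem 5.** Let $N$ be even and let $\epsilon$ be small in terms of $F_0$ (and of $\kappa$ in part (ii)). The following hold for every constant step size with $h\le1$, even if cohorts are chosen adaptively.

(i) There is a problem satisfying Assumptions 1, 3 and 4 with $m=\sigma=1$ on which every run with $K\ge2$ needs $\Omega(F_0\epsilon^{-5/2})$ rounds. Without Assumption 3, the bound is $\Omega(F_0\epsilon^{-3})$.

(ii) Fix $\kappa\in(0,1]$, a sign $\pm$, and vectors $v_n\in\mathbb R^m$ with $\|v_n\|\le1$ and $\sum_nv_n=0$. There is a problem satisfying Assumptions 1 and 3, with $g_n$ linear in $v_n$, on which a run needs $\Omega(\kappa^2F_0\epsilon^{-3})$ rounds if all its cohorts satisfy
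$$\pm\Big(\|\bar v_i\|^2-\lambda\,\overline{(\|v\|^2)}_i\Big)\ge\kappa .$$

*Case studies.* Part (i) shows that the exponent $5/2$ is optimal and that Assumption 3 is necessary. Part (ii) forces the exponent $3$ in each of the following cases.

- **Representative cohorts.** Take $K\ge2$, $v_n=\pm1$ and cohorts with $|\bar v_i|\le\frac12$. Then $\kappa=\frac14$. This includes full participation.
- **One client per round, with $K$ fixed.** Take $v_n=\pm1$. Then $\kappa=1/K$.
- **One local step, with $S\le N/2$ fixed.** Give $k=\lfloor P/2\rfloor$ clients the value $1-k/N$ and the others $-k/N$. Every cohort has $|\bar v_i|\ge1/(3S)$.
- **Too few clients for the rank.** Let $\frac1K+\frac1S<1$ and $m=\lceil C\log N\rceil$. Take $N/2$ uniform vectors in $\{\pm m^{-1/2}\}^m$ and their negatives. For large $N$, Hoeffding's inequality gives a choice with all pairwise inner products at most $\frac1{12}$ and covariance at least $I/(2m)$, so that $\sigma^2\ge1/(2m^2)$. Every cohort has $\lambda-\|\bar v_i\|^2\ge\frac1{12}$. Thus Theorem 4(i) must require $N$ to be exponential in $m$.

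## 5 Conclusion

For SGD, one permutation matches all dependent orders exactly when the heterogeneity has at least $d/2$ derivatives. For FL with low-rank heterogeneity and enough clients, one permutation cancels the leading drift and attains the optimal exponent $5/2$.

The lower bounds concern these two algorithms with constant step sizes. They do not restrict methods with control variates or amplified updates. Two questions remain open: whether the $N$-free branch of Theorem 1 is tight when $s<d/2$, and whether the client features can be learned during training.

# Appendix

## A Related Work

*Permutation-based SGD.* Order errors over windows appear in Lu, Meng and De Sa (2022). Working with blocks of about $1/\gamma$ steps is due to Koloskova et al. (2024). Balancing a whole function class by repeated halving is standard in coresets and thinning (Karnin and Liberty, 2019; Dwivedi and Mackey, 2021), and Appendix C uses a multiscale form of it. Carrell et al. (2025) apply thinning to reorder the examples in every epoch.

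Cha et al. (2023) prove lower bounds for all orders on strongly convex and PŁ problems. Those bounds do not separate fixed from changing permutations. Liu (2026) analyzes Random Reshuffling with large steps in the convex case.

*FL.* Regularized and cyclic participation are analyzed by Wang and Ji (2022), Cho et al. (2023) and Li et al. (2025). Glasgow et al. (2022) prove drift lower bounds under full participation, and faster rates under Lipschitz Hessians for homogeneous clients. Smith et al. (2021) and Lim et al. (2025) compute the second-order effects of reshuffling and of local updates, respectively. Mangold et al. (2025) remove the leading drift on strongly convex problems by extrapolating between two step sizes.

Reversing an epoch to cancel order-dependent terms appears in Rajput et al. (2022), Shaw and Whalley (2025) and Nguyen et al. (2026). Our output rule follows the ball-controlled stopping of Fang et al. (2019). Theorem 5(i) is analogous to the order-two barrier for splitting methods with positive steps (Sheng, 1989).

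## B Helper Lemmas

We use four known facts. In the first three, $\mathbb R^D$ carries an arbitrary norm.

**Lemma 1.**

(a) (Grinberg and Sevast'yanov, 1980.) Vectors of norm at most $1$ that sum to zero can be ordered so that all prefix sums have norm at most $D$.

(b) (Bárány and Grinberg, 1981.) Any sequence of vectors of norm at most $1$ can be given signs so that all prefix sums have norm at most $2D$.

(c) (Shapley–Folkman.) If $Z_j$ are subsets of the unit ball and $p_j\in\operatorname{conv}Z_j$, there are $q_j\in Z_j$ such that $\sum_j(q_j-p_j)$ has norm at most $2D$.

(d) (Bansal et al., 2018.) For vectors $V_i$ of Euclidean norm at most $1$, there are random signs $\varepsilon_i$ with $\mathbb E\exp\langle\Theta,\sum_i\varepsilon_iV_i\rangle\le\exp(C\|\Theta\|^2)$ for all $\Theta$, where $C$ is absolute.

Most of our lower bounds use the following function. It has a series of walls, each with one narrow gate.

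Write $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$. Fix gates $(u_j,y_j)\in(0,1)^d$ with $y_1<\dots<y_M$, and a width $w>0$. *Slab $j$* is the set $|y-y_j|\le w$. A point of slab $j$ *misses the gate* if $\|u-u_j\|\ge2w$.

**Lemma 2.** For all sufficiently small $w$ and $\epsilon$, there is a smooth $f$ with the following properties.

(a) $\|\nabla f\|>\epsilon$ on $\{y\ge0\}$.

(b) $\|\nabla^2f\|\le C\epsilon/w$ and $\|\nabla^3f\|\le C\epsilon/w^2$. Also $\|\nabla f\|\le C\epsilon$ on a fixed neighborhood of each hyperplane $y=y_j$, and $\|\nabla f\|\le C'\epsilon$ everywhere. Here $C$ is absolute and $C'$ depends on the gates.

(c) On slab $j$, $\partial_yf\le2\epsilon$. At points that miss the gate, $\partial_yf=-6\epsilon$.

(d) $\partial_yf=2\epsilon$ on $\{y\ge1\}$, and $x_0=(u_M,F_0/(4\epsilon))$ satisfies $f(x_0)-\inf f\le F_0$.

*Proof.* Fix the following smooth functions:

- $b\ge-1$, with $b(y)=y$ for $y\ge0$, and constant for $y\le-1$;
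- $\beta$ nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$;
- $U\ge0$, supported in $[-2,2]$, with $U'=-4$ on $[-1,1]$;
- $\zeta_j$ nondecreasing, rising from $0$ to $1$ in the middle third of $(y_j,y_{j+1})$.

Let $D_j(u)=\sqrt{w^2+\|u-u_j\|^2}+j\sqrt d$, so that $0\le D_{j+1}-D_j\le2\sqrt d$. Define
$$\frac f{2\epsilon}=b(y)+D_1+\sum_{j<M}\zeta_j(y)(D_{j+1}-D_j)+w\sum_j\beta\Big(\frac{\|u-u_j\|}w\Big)U\Big(\frac{y-y_j}w\Big).$$
At each $y$, the $D$-terms form a convex combination of at most two consecutive $D_j$. Near $y_j$ they equal $D_j$.

If $|y-y_j|\le2w$ and $\|u-u_j\|\ge w$, the derivative of $f$ in the direction $u-u_j$ is at least $\sqrt2\epsilon$. Elsewhere on $\{y\ge0\}$, the last sum vanishes locally and $\partial_yf\ge2\epsilon$. This proves (a).

Differentiation gives (b), (c) and the first part of (d). Finally, $f(x_0)=F_0/2+2\epsilon(w+M\sqrt d)$ and $f\ge-2\epsilon$. ∎

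By (c), a block of gradient evaluations in a slab cannot lower $y$ if at least a quarter of them miss the gate.

## C Theorem 1

### C.1 Order Error

*Balancing.* Rescale $\mathcal X$ to $[0,1]^d$, and let $\|\cdot\|_{\mathcal X}$ be the supremum norm. Let $p_1,\dots,p_n$ each be a difference of two of the fields $g$. We claim that some signs satisfy
$$\Big\|\sum_i\varepsilon_ip_i\Big\|_{\mathcal X}\le Cn^\alpha\log^{3/2}(2n).\tag{1}$$

On each dyadic cube of side $2^{-j}$, let $T_jp$ be the Taylor polynomial of $p$ of degree $s-1$ at the center. Set $T_{-1}p=0$. Then $\|p-T_jp\|_{\mathcal X}\le C2^{-js}$. So on each cube of level $j$, the polynomial $T_jp-T_{j-1}p$ has coefficients $O(2^{-js})$ in the cube's rescaled coordinates.

Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$. For $j\le J$, the list of all level-$j$ coefficients has norm at most $C2^{j(d/2-s)}\le Cn^\alpha$. Let $V_i$ concatenate these $J+1$ lists for $p_i$ with $n^\alpha$ times the $i$th unit vector of $\mathbb R^n$. Then $\|V_i\|\le Cn^\alpha\sqrt{J+1}$.

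For a point $x$ and a coordinate $l$, we can write $p_i(x)_l=\langle\Theta,V_i\rangle$ with one vector $\Theta$ for all $i$. Its entries are:

- the monomials at $x$, in the slots of the $J+1$ cubes containing $x$;
- $n^{-\alpha}(p_i-T_Jp_i)(x)_l$, in the $i$th extra slot.

Since $\sqrt n\,2^{-Js}\le Cn^\alpha$, we have $\|\Theta\|\le C\sqrt{J+1}$. By Lemma 1(d), $\sum_i\varepsilon_ip_i(x)_l$ is subgaussian with parameter $Cn^\alpha\log(2n)$. The signed sum is $O(n)$-Lipschitz, so a union bound over a $1/n$-net proves (1).

*Ordering.* For a set $A$ of examples, let $g_A=\sum_{n\in A}g_n$. Pair up the elements of $A$, leaving out at most one, and apply (1) to the differences. This splits $A$ into halves $A'$, each satisfying
$$\|g_{A'}\|_{\mathcal X}\le\tfrac12\|g_A\|_{\mathcal X}+C|A|^\alpha\log^{3/2}(2N).$$
Start from the full set, whose sum is zero, and recurse. List the leaves from left to right.

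The ancestor $i$ levels above a node $A$ has size at most $2^{i+1}|A|$. As $\alpha\le\frac12$, summing a geometric series gives $\|g_A\|_{\mathcal X}\le C|A|^\alpha\log^{3/2}(2N)$. A window inside an epoch is a disjoint union of $O(\log 2N)$ nodes, and full epochs sum to zero. This proves the bound on $\bar\phi$.

### C.2 Proof of Theorem 1

Take the least $\tau$ with $\bar\phi(\tau)\le\epsilon\tau/8$. By Section C.1, $\tau=\tilde O(\min\{N^\alpha/\epsilon,\epsilon^{-1/(1-\alpha)}\})$. Let $\gamma=1/(8\tau)$.

Consider a block of $\tau$ steps starting at $x$, where $f(x)\le f(x_0)$ and $v=\nabla f(x)$ has norm above $\epsilon$. The largest distance $\Delta$ from $x$ during the block satisfies $\Delta\le\frac18(\|v\|+\epsilon/8+\Delta)$, so $\Delta\le\|v\|/6$.

The block ends at $x^+=x-\frac18(v+e)$, where $\|e\|\le\epsilon/8+\Delta\le\|v\|/3$. Smoothness gives
$$f(x^+)\le f(x)-\tfrac1{12}\|v\|^2+\tfrac1{72}\|v\|^2\le f(x)-\epsilon^2/15 .$$
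In particular, $x^+$ is again in the sublevel set. There can be at most $15F_0/\epsilon^2$ such blocks in a row. ∎

## D Theorem 2

*Signs.* Let $k=\lceil(8N)^{1/d}\rceil$ and $M=k^d$. Draw $M$ independent uniform sign vectors $(\xi_{nj})_n$, each with sum zero. Call a set $A$ of $N/2$ examples *bad for $j$* if $|\sum_{n\in A}\xi_{nj}|\ge c_0\sqrt N$.

Each value of this hypergeometric sum has probability $O(N^{-1/2})$. So for a small absolute $c_0$, a given $A$ is bad for $j$ with probability at least $\frac34$. By Hoeffding's inequality, it is bad for fewer than half of the $j$ with probability at most $e^{-M/8}<2^{-N}$. We may therefore fix signs for which every $A$ is bad for at least half of the $j$.

*The problem.* Divide $[0,1]^d$ into $M$ cells of side $\varrho=1/k$, with centers $c_j$. Let $\vartheta(u,y)=\vartheta_1(u)\vartheta_2(y)$ be smooth and supported in $(-\frac12,\frac12)^d$. We require that $\vartheta_2=1$ on $[-\frac14,\frac14]$, and that $\vartheta_1(u)=c\langle e_1,u\rangle$ near $0$ with $c>0$. We scale $\vartheta_1$ so that all derivatives of $\vartheta$ up to order $s+1$ are at most $\frac1{16}$.

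Place one gate at each center. Shift the gates in $y$ by at most $\varrho/8$ so that their heights are distinct, and number the cells by gate height. Take $f$ from Lemma 2 with $w=C_1\epsilon$ for a large absolute $C_1$, and set
$$f_n(x)=f(x)+\varrho^{s+1}\sum_j\xi_{nj}\,\vartheta\big((x-c_j)/\varrho\big).$$
Assumptions 1 and 2 hold. We use three further properties.

- Near gate $j$, $g_n=a\,\xi_{nj}e_1$, where $a=c\varrho^s$.
- Within distance $\varrho/8$ of the hyperplane $y=y_j$, no $g_n$ has a $y$-component.
- Everywhere, $\|g_n\|\le\varrho/16$.

The last two properties and Lemma 2(b) show that, for small $\epsilon$, a step starting above $y_j+w$ ends above $y_j+w/2$.

Fix a permutation. By averaging, there is a $j$ for which at least half of its $N$ cyclic windows of length $N/2$ are bad. A window is bad exactly when its complement is. We distinguish three ranges of step sizes.

*Large steps: $\gamma a\ge5w$.* A step from a point of slab $j$ inside the gate moves $u$ by more than $4w$. So in any block of two iterates in the slab, at least one misses the gate.

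*Medium steps: $\gamma a<5w\le c_0\gamma a\sqrt N$.* For small $\epsilon$ we have $\gamma N\le1$. Also, $N$ steps starting in the gate stay in the region where $g_n=a\xi_{nj}e_1$.

Consider a block of $N$ iterates in slab $j$, and pair time $t$ with $t+N/2$. At least half of the pairs enclose a bad window. If the first point of such a pair is in the gate, then $u$ moves by at least $5w-C\epsilon\gamma N>4w$, and the second point misses the gate. So at least a quarter of the block misses the gate.

In both ranges, a full block in slab $j$ does not lower $y$, and an incomplete block lowers it by at most $2\epsilon\le w$. The iterates enter the slab above $y_j+w/2$, so they never leave it downward. By Lemma 2(a), their convex hull contains no $\epsilon$-stationary point.

*Small steps: $\gamma<5w/(c_0a\sqrt N)=O(\epsilon N^{s/d-1/2})$.* By Lemma 2(d), reaching $y<1$ takes $\Omega(F_0/(\gamma\epsilon^2))$ steps. This proves (i) when $s<d/2$.

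For (ii), take $k=M=1$ and any balanced signs, so that $a$ is a constant. The large-step argument applies to every index sequence. The remaining steps satisfy $\gamma=O(\epsilon)$ and need $\Omega(F_0\epsilon^{-3})$ iterations. This also proves (i) when $s\ge d/2$. ∎

## E Theorem 3

For a small absolute constant $c_1$, set
$$\omega=\frac{c_1}{\log(e/\epsilon)},\qquad r=\sqrt{\frac{\omega\epsilon}3},\qquad T=\frac\omega r,\qquad h=\min\Big\{\frac{\omega r}\Phi,\frac{r^2}\kappa\Big\}.$$

### E.1 Parameter Deviation

**Lemma 3.** Let $I=[t',t'']$ have length at most $3T$, and suppose the path stays within $3r$ of $p=x(t')$ on $I$. Then
$$E:=x(t'')-x(t')+\int_I\nabla f(x(t))\,dt\quad\text{satisfies}\quad\|E\|\le C\omega r .$$

*Proof.* Evaluate $g_n$ and $H_n$ at $p$. Let $A=\nabla^2f(p)$, $\nu=\|\nabla f(p)\|$ and $V=\nu+r$.

Consider a round that meets $I$. Let $\Gamma$ be the diameter of the set of its local and server iterates. Then $\Gamma\le2h(1+\nu+3r+\Gamma)$, so $\Gamma\lesssim h(1+\nu)$. All these points thus lie within $\Delta\lesssim r+h\nu$ of $p$. Linearizing a gradient at $p$ incurs an error $O(\min\{\Delta^2,\Delta\})=O(r^2+h\nu)$.

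Each gradient computed by client $n$ equals $g_n+O(V)$. Its $k$th local iterate is therefore $x_i-k\gamma g_n+O(hV)$, and
$$x_{i+1}=x_i-h\bar g_i+o_i,\qquad\|o_i\|\lesssim hV .$$
The mean of $k\gamma$ over $0\le k<K$ is $\lambda h/2$. Hence a round contained in $I$ contributes to $E$ the amount
$$-h\bar g_i-\frac{h^2}{2K}A\bar g_i-h\bar H_i(x_i-p)+\frac{\lambda h^2}2\overline{(Hg)}_i+O\big(h(r^2+hV)\big).$$
Let $W=[a,b)$ be the window of these rounds. Substitute $x_i=x_a+\sum_{a\le j<i}(o_j-h\bar g_j)$. The contributions sum to
$$-h\varphi_W-\frac{h^2}{2K}A\varphi_W-h\chi_W(x_a-p)+h^2\psi_W-h\sum_{j\in W}\chi_{[j+1,b)}\,o_j+O\big(|I|(r^2+hV)\big).$$
There are at most two partial rounds. On them $\|\dot x+\nabla f(x)\|\le1+\Gamma$, so they add $O(h+|I|h\nu)$. Altogether,
$$\|E\|\lesssim h\Phi+|I|\,(h\kappa+r^2+h\Phi V)\lesssim\omega r\,(1+|I|\nu).$$
The definition of $E$ gives $|I|\nu\le3r+3r|I|+\|E\|\lesssim1+\|E\|$. Since $\omega r$ is small, the claim follows. ∎

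### E.2 Proof of Theorem 3

On a time interval where the path stays in a ball of radius $r$, the gradient at the average point is within $r^2$ of the average gradient. By Lemma 3, the output therefore has gradient norm at most $2r/T+r^2\le\epsilon$.

It remains to bound the stopping time. Suppose the anchor is set at times $0=t_0<\dots<t_J$, with $J\ge3$. Let $\ell_j=t_{j+1}-t_j\le T$. Let $X_j$ be the average of the path on $[t_j,t_{j+1}]$, and let $G_j=f(X_j)-\inf f$. We claim that for $1\le j\le J-2$,
$$G_{j-1}-G_{j+1}\ge\frac{r^2}{4\ell_j}-\frac{r^2}{16\ell_{j-1}}-\frac{r^2}{16\ell_{j+1}} .\tag{2}$$

*A nearby exact gradient flow.* Work on $[t_{j-1},t_{j+2}]$. Let $q$ be the quadratic Taylor polynomial of $f$ at $p=x(t_{j-1})$. Split its Hessian into positive and negative parts, $A=A_+-A_-$. By Lemma 3 and Assumption 3,
$$\xi(t)=x(t)-p+\int_{t_{j-1}}^t\nabla q(x(t'))\,dt'$$
has norm $O(\omega r+Tr^2)=O(\omega r)$. Define
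$$\zeta(t)=\int_{t_{j-1}}^tA_+e^{-(t-t')A_+}\xi(t')\,dt'+\int_t^{t_{j+2}}A_-e^{-(t'-t)A_-}\xi(t')\,dt' .$$
Then $\dot\zeta=A(\xi-\zeta)$, so $y=x-\xi+\zeta$ solves $\dot y=-\nabla q(y)$. Because $\|A_\pm e^{-tA_\pm}\|\le\min\{1,1/t\}$, we get
$$\|x-y\|\le C\omega r\log(e+T)\le r/32 .$$

*Descent between averages.* Let $Y_i$ be the average of $y$ on $[t_i,t_{i+1}]$. In an eigenbasis of $A$, the function $q$ is a sum of univariate functions, each nonincreasing along $y$. Each coordinate of $Y_i$ is attained by $y$ at some time in $[t_i,t_{i+1}]$. Hence
$$q(Y_{j-1})-q(Y_{j+1})\ge q(y(t_j))-q(y(t_{j+1}))=\int_{t_j}^{t_{j+1}}\|\dot y\|^2\,dt\ge\frac{r^2}{2\ell_j}.$$
Since $\nabla q$ is affine, $\nabla q(X_i)$ and $\nabla q(Y_i)$ are averages of $\nabla q$ along $x$ and $y$. Both have norm at most $2r/\ell_i$. Thus $|q(X_i)-q(Y_i)|\le r^2/(16\ell_i)$.

Finally, replacing $q$ by $f$ at $X_{j-1}$ and $X_{j+1}$ costs at most $9r^3\le r^2/(4\ell_j)$ in total. This proves (2).

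*Summation.* Lemma 3 gives $\|\nabla f(X_i)\|\ge r/(2\ell_i)$, so
$$\frac{r^2}{16\ell_i}\le\tfrac12\|\nabla f(X_i)\|^2+r^2\le G_i+r^2 .$$
Sum (2) over $j$, and use this inequality for $i=0$ and $i=J-1$. We obtain
$$\frac{(J-2)r^2}{8T}\le2G_0+G_1+2r^2\lesssim F_0+r^2 ,$$
where the last step holds because $X_0$ and $X_1$ lie within $2r$ of $x_0$. Since $T/r=3/\epsilon$, the rule stops by time $O(F_0/\epsilon^2)$. Dividing by $h$ gives the number of rounds. ∎

## F Theorem 4

For a cohort, let $a=\bar z$ and $e=\lambda\,\overline{zz^\top}-aa^\top$. For a window, let
$$s_W=\sum_{i\in W}a_i,\qquad\Omega_W=\sum_{j<i\text{ in }W}(a_ia_j^\top-a_ja_i^\top),\qquad M_W=\frac12\Big(s_Ws_W^\top+\Omega_W+\sum_{i\in W}e_i\Big).$$
Expanding shows that $M_W=\sum_{j<i}a_ia_j^\top+\frac\lambda2\sum_i\overline{(zz^\top)}_i$. So at every $x$,
$$\|\varphi_W\|\le m|s_W|,\qquad\|\chi_W\|\le2m|s_W|,\qquad\|\psi_W\|\le2m^2|M_W| .\tag{3}$$
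We first form cohorts that make $\sum e_i$ small. We then order them so that $s_W$ and $\Omega_W$ are small.

### F.1 Forming the Cohorts

**Lemma 4.** In case (i) of Theorem 4, some partition into cohorts satisfies $|\sum_{i=1}^Pe_i|\le S\operatorname{poly}(m,\log N)$.

*Proof for $(K,S)\ne(2,2)$.* Write $o_*$ for any quantity of size at most $\operatorname{poly}(m,S)P^{-1/(m+1)}$.

*Rows.* Divide $[-1,1]^m$ into $k^m$ equal cubes, with $k=\lfloor P^{1/(m+1)}\rfloor$. Form groups of $S$ clients inside the cubes, and call them *rows*. Group the remaining clients, fewer than $Sk^m$ of them, into rows arbitrarily. On average, a feature is within $4/k$ of its row mean. The row means therefore have mean zero and covariance $\Sigma'=\Sigma+o_*$.

*Arrays.* Stack the rows into $J=\lfloor P/S\rfloor$ arrays of size $S\times S$. Array $j$ uses either its rows ($t_j=0$) or its columns ($t_j=1$) as cohorts. Leftover rows are used as they are. Then
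$$\sum_ie_i=P(\lambda\Sigma-\Sigma')+S\sum_jt_jV_j,\qquad V_j=\frac1S\Big(\sum_{\text{rows}}aa^\top-\sum_{\text{columns}}aa^\top\Big).\tag{4}$$
Up to an average error $o_*$, $V_j$ equals $V=\frac1S\sum_lc_lc_l^\top-\bar c\bar c^\top$, evaluated at the row means $c_1,\dots,c_S$ of the array.

Suppose first that the $c_l$ are independent uniform draws from the row means. Then $\mathbb EV=(1-\frac1S)\Sigma'$. For symmetric $A$,
$$\langle A,V\rangle=\frac{S-1}{S^2}\sum_lc_l^\top Ac_l-\frac2{S^2}\sum_{l<l'}c_l^\top Ac_{l'} .$$
The pair terms are orthogonal in $L^2$ to each other and to the first sum. Hence
$$\mathbb E\langle A,V\rangle^2\ge\frac{2(S-1)}{S^3}\operatorname{tr}(A\Sigma'A\Sigma')\ge\Big(\frac{\sigma^4}{S^2}-o_*\Big)\|A\|_F^2 .\tag{5}$$

Now assign the rows to arrays uniformly at random. The rows of any two arrays are within total variation $2S^2/P$ of independent draws. A second-moment bound then gives an assignment for which the empirical first and second moments of the $V_j$ are within $o_*$ of those of $V$. Fix such an assignment.

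*Solving and rounding.* Let $t=S/(K(S-1))\in[\frac1K,\frac34]$. Setting every $t_j=t$ makes (4) equal to $Po_*$.

Put $t_j=t+\langle A,V_j\rangle$. Take $C$ in the bound on $N$ large enough. By (5), the map $A\mapsto\frac1J\sum_j\langle A,V_j\rangle V_j$ on symmetric matrices has least eigenvalue at least $\sigma^4/(2S^2)$. So some $A$ of size $o_*/\sigma^4$ makes (4) vanish, and the resulting $t_j$ lie in $[0,1]$. Lemma 1(c) rounds them to $\{0,1\}$ with error $O(m^2S)$.

*Proof for $K=S=2$.* Here a cohort with features $z,z'$ has $e=-\frac14(zz'^\top+z'z^\top)$. By Lemma 1(a), split the features into halves $X,Y$ with $|\sum_Xz|\le m$. We match $X$ to $Y$ recursively.

Maintain a family of pairs of equal-sized blocks $(X_b,Y_b)$, with means $\bar x_b,\bar y_b$. Its *value* is $\sum_b|X_b|\,\bar x_b\bar y_b^\top$, which initially has size at most $m$.

Split each $X_b$ of size at least two into halves $X',X''$, with means $\bar x',\bar x''$. Order the centered vectors of $Y_b$ by Lemma 1(a). Pair $X'$ with a cyclic interval $Y'$ of the same size, and pair $X''$ with the rest. The value changes by
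$$(\bar x'-\bar x'')\sum_{y\in Y'}(y-\bar y_b)^\top .$$
This has size $O(m)$, and it averages to zero over the choice of interval. By Lemma 1(c), the intervals can be chosen so that the total change at this level is $O(m^3)$. After $\lceil\log_2P\rceil$ levels, we have a matching with value $O(m^3\log N)$. ∎

### F.2 Ordering the Cohorts

The next lemma is a second-order version of the Steinitz lemma. Let $\hat e=\frac1P\sum_ie_i$.

**Lemma 5.** The cohorts can be ordered so that, for every window inside an epoch, $|s_W|$, $|\Omega_W|$ and $|\sum_{i\in W}(e_i-\hat e)|$ are at most $\operatorname{poly}(m,\log N)$.

*Proof.* Let $D=m+m^2$. Apply Lemma 1(a) to the vectors $(a_i,e_i-\hat e)$. Every interval then has a sum of size at most $B_0=8D$. Halve this list recursively to get a binary tree of depth $\ell=\lceil\log_2P\rceil$.

We only swap the two children of nodes, so the sum over each node never changes. Any window of the final order is a union of at most $2\ell+1$ nodes. This bounds $|s_W|$ and $|\sum_W(e_i-\hat e)|$ by $B_1=(2\ell+1)B_0$.

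For a node $v$ with first child $v'$ and second child $v''$, let
$$\Lambda_v=s_{v''}s_{v'}^\top-s_{v'}s_{v''}^\top .$$
Then $|\Lambda_v|\le2B_0^2$, and a swap negates $\Lambda_v$. Process the depths from the root down. At each depth, list the internal nodes in their current order and choose the swaps by Lemma 1(b). Every run of consecutive $\Lambda_v$ at that depth then has a sum of size at most $8DB_0^2$.

Group the pairs in $\Omega_W$ by their lowest common ancestor. At each depth, the nodes inside $W$ form a run, and each contributes its $\Lambda_v$. At most two other nodes meet $W$, and each contributes at most $2B_1^2$. Thus $|\Omega_W|\le\ell(8DB_0^2+4B_1^2)$. ∎

### F.3 Proof of Theorem 4

Repeat the order of Lemma 5 in every epoch. A window consists of at most two partial epochs and at most $|W|/P$ full epochs. Full epochs have zero feature sum. So $M_W$ is the sum of the matrices of these pieces, plus one product of the sums of the two partial epochs.

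By (3), Theorem 3 applies with
$$\Phi=\operatorname{poly}(m,\log N),\qquad\kappa=\operatorname{poly}(m,\log N)\,(|\hat e|+1/P).$$
In case (i), Lemma 4 gives $|\hat e|\le\operatorname{poly}(m,\log N)\,S^2/N$. In case (ii), $e=-zz^\top/K$, so $|\hat e|\le1/K$. ∎

## G Theorem 5

### G.1 Part (i)

Take $f$ from Lemma 2 with $d=2$, one gate and $w=C_1\sqrt\epsilon$. Let $f_n=f+u$ for half of the clients and $f_n=f-u$ for the others. Assumptions 1, 3 and 4 hold.

Suppose $h\ge32w$. Each local step of a client moves $u$ by at least $\gamma/2$, always in the same direction. So at most $1+8w/\gamma\le1+K/4\le3K/4$ of its $K$ gradient evaluations have $|u-u_1|<2w$.

Within a round, $y$ changes by at most $C\epsilon\le w/2$. By Lemma 2(c), a round that starts with $|y-y_1|\le w/2$ does not lower $y$. The iterates therefore stay in $\{y\ge0\}$, where there is no $\epsilon$-stationary point.

If $h<32w$, reaching $y<2$ takes $\Omega(F_0/(w\epsilon^2))=\Omega(F_0\epsilon^{-5/2})$ rounds. Without Assumption 3, the same argument applies with $w=C_1\epsilon$. ∎

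### G.2 Part (ii)

*The problem.* Let $x=(u,y)\in\mathbb R^m\times\mathbb R$, $\mu=4\epsilon$ and $\beta=1-e^{-\|u\|^2}$. Let $\iota=\pm\frac14$, with the sign from the statement. Fix smooth functions as follows.

- $U\ge0$ and $b\ge-5$ equal $e^{-y}$ and $y$, respectively, for $y\ge-4$. Both are constant for $y\le-5$.
- $E$ equals $e^{-\iota y}$ on $[-4,4]$ and is supported in $[-5,5]$.

For a small absolute $\delta>0$, set
$$f=\beta\,U(y)+\mu\Big(b(y)+\sqrt{1+\|u\|^2}\Big),\qquad f_n=f+\delta\langle v_n,u\rangle e^{-\|u\|^2}E(y).$$
All derivatives of orders one to three are bounded by absolute constants, and $\|g_n\|\le1$. Start at $(0,Y)$ with $Y\ge12$. The initial gap is at most $\mu(Y+5)$.

On $\{y\ge-4\}$ we have $\|\nabla f\|\ge\mu/3>\epsilon$. Indeed, if $\|u\|\ge1$, then $\|\nabla_uf\|\ge\mu/\sqrt2$. If $\|u\|\le1$, then $\partial_yf=\mu-\beta e^{-y}$ and $\|\nabla_uf\|\ge\frac2e\beta e^{-y}$, and one of these is at least $\mu/3$.

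*A potential.* Let $\mathcal I=y+\iota\beta/2$, so that $\nabla\mathcal I=(\iota e^{-\|u\|^2}u,\,1)$. For $|y|\le4$, the inequality $te^{-t}\le1-e^{-t}$ gives $\langle\nabla\mathcal I,\nabla f\rangle\le2\mu-\beta e^{-y}/2$. Also,
$$\langle\nabla\mathcal I,g_n\rangle=\delta\iota E\,e^{-\|u\|^2}\langle v_n,u\rangle\big[e^{-\|u\|^2}(1-2\|u\|^2)-1\big]=O(\delta\beta).$$
Hence $-\langle\nabla\mathcal I,\nabla f_n\rangle\ge c\beta-2\mu$.

By Taylor expansion, one round changes $\mathcal I$ by
$$-h\big\langle\nabla\mathcal I,\overline{\nabla f_n}\big\rangle+\frac{h^2}2\mathcal B+O(h^3),\qquad\mathcal B=\lambda\big\langle\nabla\mathcal I,\overline{\nabla^2f_n\nabla f_n}\big\rangle+\nabla^2\mathcal I\big[\overline{\nabla f_n},\overline{\nabla f_n}\big].$$
At $u=0$ we have $\nabla f_n=(\delta Ev_n,\mu)$ and $\partial_y\nabla f_n=(-\iota\delta Ev_n,0)$. Therefore
$$\mathcal B(0,y)=\iota\delta^2E^2\Big(\|\bar v\|^2-\lambda\overline{\|v\|^2}\Big)\ge c\kappa .$$
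Since $\mathcal B$ is bounded and Lipschitz, $\mathcal B(u,y)\ge c\kappa-C\sqrt\beta$. Now use $Ch^2\sqrt\beta\le ch\beta+C'h^3$. For absolute constants $c_2,c_3>0$, a round with $h\le c_2\kappa$ that starts at $|y|\le4$ changes $\mathcal I$ by at least
$$h\,(c_3\kappa h-2\mu).$$

*Two ranges of step sizes.* Assume $h\le c_2\kappa$.

If $h\ge2\mu/(c_3\kappa)$, then $\mathcal I$ does not decrease while it lies in $[0,1]$, and it changes by less than $1$ in any round. So $\mathcal I\ge0$ and $y\ge-\frac18$ forever.

Otherwise, as long as $y\ge6$, the coordinate $u$ stays at $0$ and $y$ falls by $h\mu$ per round. This lasts $\Omega(\kappa Y/\mu^2)$ rounds.

*Rescaling.* Replace $f_n(x)$ by $\ell f_n(x/\ell)$, with $\ell=C/\kappa$. Gradient norms are unchanged, and Assumptions 1 and 3 now hold. A step $h\le1$ on the new problem is a step $h/\ell\le c_2\kappa$ on the old one. Taking $Y=F_0/(8\epsilon\ell)$ keeps the initial gap below $F_0$ and gives $\Omega(\kappa^2F_0\epsilon^{-3})$ rounds. ∎
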